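# An Exact Provisioning-Speed Threshold for Convergence in Fluid Networks of Autoscaled GPU Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs on a GPU cloud platform often pass through several pools, each of which scales with a lag, while tenants adapt their submissions to prices and delays. We ask how fast provisioning must be for this closed loop to settle. The model is a fluid network of first-in-first-out pools with fixed prices, equal job sizes at each pool, and tenants who correctly anticipate their delays. Each pool tracks a capacity target that is a non-decreasing function of its backlog with slope at most $\kappa$. It closes a shortfall at rate $\omega$ and sheds an excess at rate $\nu$. We prove that the drainability guardrail of Yan et al. forces every equilibrium to converge to the set of operating points, on every network and for all such targets, if and only if $\omega\ge2\kappa$ and $\nu\ge4\kappa$. If either inequality fails, one autoscaled pool in a suitable network of fixed-capacity pools sustains a periodic equilibrium. If both hold, the guardrail also yields an action shield with uniformly bounded backlog and recovery time.

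## I. Introduction

A latency-oriented GPU service typically sends a job through several pools, sometimes more than once. Each pool scales in response to its own backlog, but new capacity takes time to start and surplus capacity is released gradually. Tenants meanwhile decide how much work to submit and where to send it. An operator needs to know whether these feedback loops settle when they are connected.

Yan, Yorulmaz, Zhou, and Başar [1] model a single pool as a large-population Stackelberg game. They show that delay-insensitive tenants create a residual demand floor, and their drainability guardrail requires capacity to exceed it. Their convergence theorem holds price and capacity fixed. They note that it gives no end-to-end stability result once provisioning frictions are in the loop.

We study that loop on arbitrary networks, in continuous time, with fixed prices and forward-looking tenants. Suppose capacity follows a backlog-dependent target of slope at most $\kappa$, with first-order scale-up rate $\omega$ and scale-down rate $\nu$. Then the guardrail guarantees convergence on all networks, for all such targets, exactly when

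$$\omega\ge 2\kappa\qquad\text{and}\qquad \nu\ge 4\kappa .$$

Neither rate can compensate for the other. Scale-down inertia, although it only ever adds capacity, faces the stricter requirement.

Both directions rest on one quantity. A first-in-first-out (FIFO) pool stretches or compresses the time gaps between successive jobs. Best responses keep the total logarithmic stretch in the network from accumulating. A fast autoscaler produces net stretch whenever it fluctuates, so its fluctuations must die out. A slow one can produce net compression, and we show that a network can turn any such gain into permanent oscillation.

**Related Work.** Our entropy functional comes from Bramson's analysis of FIFO fluid networks with constant arrival rates and capacities [2], and our treatment of residual tenants adapts his argument. We keep his assumption of equal job sizes at a station, without which FIFO networks can be unstable [3]. Andrews and Slivkins construct oscillations caused by flow control [4].

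Forward-looking route choice is studied under the name of dynamic equilibria [5]. Cominetti, Correa, and Olver [6] and Olver, Sering, and Vargas Koch [7] establish steady states for a single commodity, and our bound for delay-sensitive tenants is related to the potential in [6]. Equilibria with tolls are studied in [8], [9]. Capacities are exogenous in these works.

The constant $2$ is the linear string-stability threshold known from car-following models [10]. Our sufficiency proof is a dissipativity argument in the sense of [11], and the necessity proof resembles converse passivity theorems [12]. Here, however, the destabilizing environment must consist of finitely many FIFO queues and best-responding tenants. We know of no earlier convergence criterion for dynamic equilibria with lagged capacity feedback.

**Contributions.** For the model of Section II, we prove the following.

- Under the guardrail, the pool-by-pool condition $\omega\ge2\kappa$, $\nu\ge4\kappa$ gives bounded backlog and convergence of every equilibrium to the set of operating points (Theorem 1).
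- The condition is also necessary for a guarantee covering all networks and all admissible targets (Theorem 2).
- Under the same condition, a threshold shield bounds backlog and recovery time uniformly over all optimizers (Corollary 1).

## II. Model and Problem Formulation

Time runs over $\mathbb R$, so the past serves as the initial condition. There are finitely many pools, routes, and tenant types. We write $[x]_+=\max\{x,0\}$, and $U_\#h$ denotes the image of the measure $h(t)\,dt$ under a map $U$.

### A. Queueing and Provisioning Dynamics

Pool $e$ has backlog $Q_e\ge0$, inflow $a_e$, outflow $b_e$, and capacity $S_e\in[\underline S_e,\overline S_e]$ with $\underline S_e>0$. Capacity is measured in jobs per unit time. Almost everywhere,

$$\dot Q_e=a_e-b_e,\qquad 0\le b_e\le S_e,\qquad b_e=S_e\ \text{ if }Q_e>0. \tag{1}$$

A job entering at time $t$ leaves the queue at the time $T_e(t)$ defined by

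$$\int_t^{T_e(t)}S_e(s)\,ds=Q_e(t). \tag{2}$$

It then spends a fixed latency $\tau_e>0$ in transfer.

A route $r=(e_1,\dots,e_n)$ is a sequence of pools, with repetitions allowed, and $n_{re}$ counts its visits to $e$. A job submitted at time $\theta$ has entry times $t_i$, exit times $t_i^+$, and sojourn time $W_r$ given by

$$t_1=\theta,\quad t_i^+=T_{e_i}(t_i),\quad t_{i+1}=t_i^++\tau_{e_i},\quad W_r(\theta)=t_{n+1}-\theta .$$

Submission rates $h_r(\theta)\in[0,\bar h]$ generate the inflows

$$a_e=\sum_r\sum_{i:\,e_i=e}(t_i)_\#h_r. \tag{3}$$

A *trajectory* is a solution of (1)–(3) whose total backlog $|Q|=\sum_eQ_e$ is bounded on $(-\infty,0]$.

The autoscaler of pool $e$ has a non-decreasing target $g_e:\mathbb R_+\to[\underline S_e,\overline S_e]$, with Lipschitz bound $\kappa_e>0$ and $g_e(\infty)=\overline S_e$. With rates $\omega_e,\nu_e>0$, capacity follows

$$\dot S_e=\omega_e\,[g_e(Q_e)-S_e]_+-\nu_e\,[S_e-g_e(Q_e)]_+. \tag{4}$$

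This simplifies the provisioning model of [1] by identifying the pending pipeline with the current shortfall. A fixed-capacity pool has $\underline S_e=\overline S_e$.

Throughout, $K$ is a finite constant that may change from line to line. It depends on the model data, the prices, and $\bar h$, but not on the trajectory or on time.

**Lemma 1.** *Along any trajectory, $(T_e)_\#a_e=b_e$ and $a_e\le K$. The functions $Q_e,T_e,W_r$ are $K$-Lipschitz, and the network holds at most $|Q(t)|+K$ jobs at time $t$. At each visit of almost every job,*

$$T_e'(t_i)=a_e(t_i)/b_e(t_i^+)\in(0,\infty), \tag{5}$$

*and either $b_e(t_i^+)\ge\underline S_e$, or $t_i^+=t_i$ and $a_e(t_i)=b_e(t_i)$.*

*Proof.* Choose primitives $A_e,B_e$ of $a_e,b_e$ with $A_e-B_e=Q_e$. The queue is positive on $[t,T_e(t))$, so $B_e\circ T_e=A_e$. By (1) and (2), $T_e$ is continuous, non-decreasing, and onto. Hence $(T_e)_\#a_e=b_e$. Each inflow is then bounded by the sum of all maximal submission rates and capacities, which gives the Lipschitz bounds. At most $\sum_e\overline S_e\tau_e$ jobs are in transfer.

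By (3), almost every job avoids a given $a_e$-null set on entry and a given $b_e$-null set on exit. Differentiating $B_e\circ T_e=A_e$ therefore gives (5). If $Q_e(t_i)>0$, then $B_e$ has slope at least $\underline S_e$ on $[t_i,t_i^+]$. Otherwise $t_i^+=t_i$, and $a_e=b_e$ almost everywhere on $\{Q_e=0\}$. ∎

### B. Forward-Looking Demand Response

Type $k$ has mass $\rho_k>0$, utility $w_k\log(1+\lambda)$, delay sensitivity $\delta_k\ge0$, and a menu $\mathcal R_k$ of routes. Routes are labeled by type, so menus are disjoint. The leader posts prices $P_r\ge P_{\min}>0$. The unit cost and the resulting demand are

$$C_k(\theta)=\min_{r\in\mathcal R_k}\{P_r+\delta_kW_r(\theta)\},\qquad \lambda_k(C)=\rho_k\Big[\frac{w_k}{C}-1\Big]_+ .$$

This is the demand curve of [1], with the realized delay in place of the delay proxy. We take $\bar h\ge\max_k\lambda_k(P_{\min})$. Tenants *best respond* if

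$$\sum_{r\in\mathcal R_k}h_r=\lambda_k(C_k),\qquad h_r>0\ \Rightarrow\ P_r+\delta_kW_r=C_k. \tag{6}$$

*Residual* types, those with $\delta_k=0$, break price ties by a fixed rule. They therefore submit at constant rates $u_r$. By (6), every other job has sojourn time at most $\overline W=\max_{\delta_k>0}w_k/\delta_k$.

### C. The Closed Loop

A trajectory is an *equilibrium on an interval* if prices are constant there and (4) and (6) hold there almost everywhere. Outside the interval it is arbitrary. Existence follows from a standard fixed-point argument (compare [5]).

**Proposition 1.** *Any trajectory, stopped at time $t_0$, has a continuation that is an equilibrium on $[t_0,\infty)$.*

*Proof.* The submission rates on $[t_0,\infty)$ with values in $[0,\bar h]$ form a convex set that is compact and metrizable in the weak\* topology. Each such $h$ determines a unique continuation satisfying (4). Indeed, on consecutive intervals of length $\min_e\tau_e$ the inflows are already known, and (1), (4) is a reflected differential equation with Lipschitz coefficients.

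Let $h^n\to h$. By Lemma 1 and Arzelà–Ascoli, the backlogs, capacities, cumulative flows, and exit maps converge locally uniformly along subsequences. Equations (1)–(4) pass to these limits, so uniqueness gives $W_r^n\to W_r$ locally uniformly. The best-response correspondence thus has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem provides a fixed point. ∎

We track the state $X(t)=\big(Q(t),S(t),(\lambda_k(C_k(t)))_k\big)$. An *operating point* consists of backlogs $Q$, capacities $S_e=g_e(Q_e)$, and the demands induced by the constant delays $W_r=\sum_en_{re}(\tau_e+Q_e/S_e)$. We require that some best response has loads

$$y_e:=\sum_rn_{re}h_r\le S_e,\qquad\text{with equality if }Q_e>0 .$$

Let $\mathcal O$ be the set of operating points. The leader's problem is to guarantee $\operatorname{dist}(X(t),\mathcal O)\to0$, whichever equilibrium the tenants play.

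## III. Guardrail and Global Convergence

### A. Drainability and Operating Points

**Definition 1 (Drainability guardrail).** The residual floor of pool $e$ is $\Lambda_{0,e}(P)=\sum_{r\text{ residual}}n_{re}u_r$. The prices satisfy the guardrail if $\Lambda_{0,e}(P)<\overline S_e$ for every $e$. In that case we fix $\zeta\in(0,1)$ with $\Lambda_{0,e}(P)\le(1-\zeta)\overline S_e$ for every $e$.

The next two statements describe the role of the guardrail and the size of $\mathcal O$.

**Proposition 2.** *If $\Lambda_{0,e}(P)>\overline S_e$ for some $e$, then $|Q(t)|$ grows at least linearly in every equilibrium on $[0,\infty)$.*

*Proof.* The number of services at $e$ still owed to submitted jobs grows at rate at least $\Lambda_{0,e}(P)-\overline S_e$. By Lemma 1, this number is at most $K(1+|Q(t)|)$. ∎

**Proposition 3.** *Under the guardrail, $\mathcal O$ is bounded. If every $Q\mapsto Q/g_e(Q)$ is strictly increasing, all operating points have the same capacities and demands. If every $g_e$ is strictly increasing as well, they also have the same backlogs.*

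*Proof.* If $Q_e$ is large, the delay at $e$ exceeds $\overline W$. Then $y_e=\Lambda_{0,e}<g_e(Q_e)$, which is impossible at an operating point.

Compare two operating points, writing $d_e=Q_e/S_e$. By (6),

$$\sum_e(y_e-y_e')(d_e-d_e')=\sum_r(h_r-h_r')(W_r-W_r')\le\sum_{\delta_k>0}\frac{(\lambda_k-\lambda_k')(C_k-C_k')}{\delta_k}.$$

Each term on the right is nonpositive. If $Q_e>Q_e'$, then $y_e=g_e(Q_e)\ge g_e(Q_e')\ge y_e'$, so each term on the left is nonnegative. All terms therefore vanish, giving $\lambda_k=\lambda_k'$ and $g_e(Q_e)=g_e(Q_e')$. ∎

### B. An Entropy Balance

We now impose the local speed condition. A fixed-capacity pool always meets it, since its $\kappa_e$ can be taken arbitrarily small.

**Assumption 1.** Every pool has $\omega_e\ge2\kappa_e$ and $\nu_e\ge4\kappa_e$.

For an interval $[t_0,t]$, define

$$H_e=\int_{t_0}^t\Big(a_e\log\frac{a_e}{\overline S_e}-b_e\log\frac{b_e}{\overline S_e}\Big)ds,$$

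and let

$$D_e=|\dot Q_e|^3+|g_e(Q_e)-S_e|^3,\qquad \Phi_e(Q)=Q+\int_0^Q\log\frac{g_e(q)}{\overline S_e}\,dq .$$

We first bound $H_e$ from below, using only the pool's own dynamics.

**Lemma 2.** *Under Assumption 1 there is $\eta>0$ such that, whenever (4) holds on $[t_0,t]$,*

$$H_e\ge\Phi_e(Q_e(t))-\Phi_e(Q_e(t_0))+\eta\int_{t_0}^tD_e\,ds-K .$$

*Proof.* Drop the index $e$, write $g=g(Q)$, and set

$$x=g/S,\qquad z=1+\dot Q/S,\qquad \varphi(z)=z\log z-z+1 .$$

Here $1/K\le x\le K$ and $0\le z\le K$. Almost everywhere,

$$a\log\frac a{\overline S}-b\log\frac b{\overline S}=\frac{d}{dt}\Phi(Q)+S\varphi(z)-\dot Q\log x. \tag{7}$$

On $\{Q>0\}$ this follows from $a=Sz$ and $b=S$. On $\{Q=0\}$ both sides vanish.

We claim that $x\ge1/2$ after a bounded time. While $S>2g$, we have $\dot S\le-\nu S/2\le-2\kappa S$. Also $\dot g\ge-\kappa S$, because $\dot Q\ge-S$. Thus $[S-2g]_+$ is non-increasing, and it vanishes within time $\log(\overline S/\underline S)/(2\kappa)$. All terms are bounded, so this initial period is absorbed in $K$.

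Now suppose $x\ge1/2$, and let $E=S\varphi(x)/\kappa$. Write $\dot g=m\kappa\dot Q$ with $m\in[0,1]$. Write $\dot S=\alpha S(x-1)$, where $\alpha=\omega$ if $x\ge1$ and $\alpha=\nu$ otherwise. Since $\kappa\dot E=\dot g\log x-(x-1)\dot S$,

$$S\varphi(z)-\dot Q\log x=\dot E+S\Psi,\qquad \Psi=\varphi(z)-(1+m)(z-1)\log x+\frac\alpha\kappa(x-1)^2 .$$

The Fenchel inequality $(z-1)p\le\varphi(z)+e^p-1-p$ has a nonnegative right side. Taking $p=2\log x$ therefore gives

$$(1+m)(z-1)\log x\le\varphi(z)+x^2-1-2\log x .$$

Consequently,

$$\Psi\ge\int_1^x2(v-1)\Big(\frac\alpha\kappa-1-\frac1v\Big)dv .$$

For $x\ge1$, the bound $\alpha\ge2\kappa$ makes this at least $2(x-1)^3/(3x)$. For $1/2\le x<1$, the bound $\alpha\ge4\kappa$ makes it at least $(x-1)^2$. Hence $\Psi\ge|x-1|^3/K$.

On the range of $z$ we have $\varphi(z)\ge c(z-1)^2$ for some $c>0$, and $|\log x|\le2|x-1|$. If $|x-1|\le c|z-1|/8$, the definition of $\Psi$ gives $\Psi\ge c(z-1)^2/2$. Otherwise the previous bound already controls $|z-1|^3$. In both cases $S\Psi\ge\eta D$ for a constant $\eta>0$. Integrating (7) finishes the proof, since $E$ is bounded. ∎

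The matching upper bound uses only tenant behavior.

**Lemma 3.** *Under the guardrail, every equilibrium on $[t_0,t]$ satisfies*

$$\sum_eH_e\le(1-\zeta)|Q(t)|+K(1+|Q(t_0)|).$$

*Proof.* Give each job a score. During $(t_0,t]$ it gains $\log(a_e/\overline S_e)$ on entering queue $e$ and loses $\log(b_e/\overline S_e)$ on leaving it. By (3) and Lemma 1, the total score is $\sum_eH_e$. The integrals converge absolutely because the flows are bounded.

The last assertion of Lemma 1 shows that almost every job scores at most $K$. By (5) and the chain rule, a job that starts and finishes within the interval scores $\log(1+W_r'(\theta))\le W_r'(\theta)$. We divide the jobs into four groups.

*Boundary jobs.* These are the jobs present at $t_0$, the delay-sensitive jobs submitted in $(t-\overline W,t]$, and the jobs in transfer at $t$. Their mass, and hence their score, is at most $K(1+|Q(t_0)|)$. Every other job queued at time $t$ is a residual job submitted after $t_0$. Let $M_e$ be the mass of those in queue $e$, and let $M=\sum_eM_e$. Then

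$$M\ge|Q(t)|-K(1+|Q(t_0)|). \tag{8}$$

*Other delay-sensitive jobs.* These were submitted in $[t_0,t-\overline W]$ and have finished. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So (6) gives $\delta_kW_r'=C_k'$ almost everywhere on $\{h_r>0\}$. Type $k$ therefore scores at most

$$\frac1{\delta_k}\int_{t_0}^{t-\overline W}\lambda_k(C_k)\,C_k'\,d\theta\le\frac1{\delta_k}\int_{P_{\min}}^\infty\lambda_k(C)\,dC\le K .$$

*Finished residual jobs.* On route $r$ their submission times form an interval $[t_0,\theta_r]$, if there are any. They score at most $u_rW_r(\theta_r)\le u_r(t-\theta_r)$, which is the unfinished mass on that route. This group scores at most $M+K$.

*Queued residual jobs.* Consider the jobs of route $r$ that are waiting at their $i$th visit at time $t$, say at pool $e$. Their submission times form an interval, and each scores $\log(v/\overline S_e)$ with $v=(A_e\circ t_i)'$. On that interval $A_e(t_i)=B_e(t_i^+)$ lies in $[B_e(t),A_e(t)]$, so $\int v\,d\theta\le Q_e(t)$. Moreover,

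$$\log\frac v{\overline S_e}\le\log(1-\zeta)-1+\frac{v}{(1-\zeta)\overline S_e}.$$

Integrate against $u_r\,d\theta$ and sum over the visits to $e$. By the guardrail, the result is at most $-(1+\zeta)M_e+Q_e(t)$.

The four groups total at most $|Q(t)|-\zeta M+K(1+|Q(t_0)|)$. Now apply (8). ∎

### C. Convergence to the Operating Set

Combining the two bounds yields the first main result.

**Theorem 1 (Global convergence).** *Suppose the guardrail and Assumption 1 hold. Every equilibrium on an interval $I$ starting at $t_0$ has the following properties, where $D=\sum_eD_e$.*

1. *For all $t\in I$, $\;|Q(t)|+\int_{t_0}^tD\,ds\le K(1+|Q(t_0)|)$.*
2. *If $|Q(t_0)|\le q$, the times in $I$ with $\operatorname{dist}(X,\mathcal O)>\varepsilon$ have measure at most a constant $T^*(q,\varepsilon)$, independent of the equilibrium and of $I$.*
3. *If $I=[t_0,\infty)$, then $\operatorname{dist}(X(t),\mathcal O)\to0$.*

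*Proof.* Since $g_e(\infty)=\overline S_e$, we have $(1-\zeta/2)Q-K\le\Phi_e(Q)\le Q$. Lemmas 2 and 3 then give part 1.

Fix $q$ and $\varepsilon>0$. We claim there is $L$ such that, for all equilibria with $|Q(t_0)|\le q$,

$$[s-L,s+L]\subset I\ \text{ and }\int_{s-L}^{s+L}D\le\frac1L\quad\Longrightarrow\quad\operatorname{dist}(X(s),\mathcal O)\le\varepsilon. \tag{9}$$

Otherwise take a counterexample for each $L=n$ and shift its time $s$ to $0$. By part 1 the backlogs are uniformly bounded. Along a subsequence, $Q^n$ converges locally uniformly to a constant $Q^*$. The capacities are equi-Lipschitz, so they converge locally uniformly to $S_e^*=g_e(Q_e^*)$. By (2), $W_r^n$ converges locally uniformly to $W_r^*=\sum_en_{re}(\tau_e+Q_e^*/S_e^*)$.

Average the flows over $[0,\ell]$ and let $n\to\infty$ along a further subsequence. The limiting submission rates are a best response to $W^*$. The limiting outflow of $e$ is at most $S_e^*$, with equality if $Q_e^*>0$. It differs from the load $y_e$ by $O(1/\ell)$, since only jobs present at time $0$ or $\ell$ create a discrepancy. Letting $\ell\to\infty$ shows that $\lim_nX^n(0)\in\mathcal O$, a contradiction.

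By (9) and Fubini's theorem, part 2 holds with $T^*=2L+2L^2K(1+q)$. For part 3, $D$ is integrable, so the hypothesis of (9) holds for all large $s$. ∎

With Proposition 1, this also shows that $\mathcal O$ is nonempty. Under both monotonicity conditions of Proposition 3, all equilibria converge to the same point.

## IV. Sustained Oscillation under Slow Provisioning

We now show that neither constant in Assumption 1 can be lowered. A *cycle* of one pool is a periodic solution of (1) and (4) with $Q>0$ and a piecewise continuous inflow bounded away from zero. Its *charge* is the integral over one period

$$\mathcal J=\oint a\log T'=\oint(a\log a-S\log S)=\oint\big(S\varphi(z)-\dot Q\log x\big), \tag{10}$$

where the equalities follow from Lemma 1 and (7). We first find cycles of negative charge and then embed them in networks.

### A. Cycles of Negative Charge

**Lemma 4.** *If $\omega<2\kappa$ or $\nu<4\kappa$, some admissible $\kappa$-Lipschitz target has a cycle with piecewise constant inflow and $\mathcal J<0$.*

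*Proof.* For a given periodic backlog $Q$, equation (4) contracts at rate $\alpha_0=\min\{\omega,\nu\}$. It thus has a unique periodic solution $S[Q]$. By comparison, $Q\mapsto S[Q]$ is $\kappa$-Lipschitz in the supremum norm. We first find a cycle with a general inflow.

*Slow scale-up: $\omega<2\kappa$.* Take $g(Q)=\min\{3,\frac12+\kappa Q\}$. Let $\chi$ increase smoothly from $1$ to $2$ on $[0,1]$, with derivatives vanishing at the ends. Let $S$ follow this ramp over a long time $L_1$ and the reversed ramp over a long time $L_2$. Define $Q$ by $g(Q)=S+\dot S/\alpha$, with $\alpha=\omega$ on the way up and $\alpha=\nu$ on the way down. Then (4) holds and $a=S+\dot Q>0$.

On a ramp of duration $L$, we have $\dot Q=\dot S/\kappa+O(L^{-2})$ and $\log x=\dot S/(\alpha S)+O(L^{-2})$. Its contribution to (10) is

$$\frac1{\kappa L}\Big(\frac1{2\kappa}-\frac1\alpha\Big)\int_0^1\frac{\chi'^2}{\chi}+O(L^{-2}).$$

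Choosing $L_1$ large and then $L_2$ much larger gives $\mathcal J<0$.

*Slow scale-down: $\nu<4\kappa$.* Choose $z_0\in(0,1)$ with $\beta:=\kappa(1-z_0)-\nu/4>0$. For small $s>0$, take $g(Q)=\min\{1,s+\kappa[Q-2]_+\}$. Start from $Q=2+(1-s)/\kappa$ and $S=1$, and use the inflow $a=z_0S$. The backlog falls and $0<x\le1$. While $Q>2$,

$$\dot x=-\kappa(1-z_0)+\nu x(1-x)\le-\beta .$$

Hence $Q$ reaches $2$ before time $1/\beta$. Continue for one more time unit, during which $Q\ge1$ and $g=s$. Throughout this descent, $1\ge S\ge s_1:=e^{-\nu(1+1/\beta)}$. For $s<s_1$, its contribution to (10) is at most

$$1+1/\beta+(1-z_0)\,s_1\log(s/s_1).$$

Fix $s$ so that this is negative.

Return $Q$ to its initial value at a small constant speed $v$, repeat this backlog path periodically, and take $S=S[Q]$. At time $t$ into the return, $|g-S|\le e^{-\alpha_0t}+\kappa v/\alpha_0$. The return therefore contributes $O(v)$, and each descent starts at $S=1-O(v)$. For small $v$ we obtain a cycle with $\mathcal J<0$.

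*Piecewise constant inflow.* Let $Q^\circ$ be the backlog of either cycle, and partition its period with mesh $\delta$. Given a continuous periodic $S$ within the capacity bounds, let $a$ be the cellwise average of $S+\dot Q^\circ$. Let $Q$ solve $\dot Q=a-S$ and agree with $Q^\circ$ at the partition points.

The map $S\mapsto S[Q]$ is $2\kappa\delta$-Lipschitz, so it has a fixed point for small $\delta$. As $\delta\to0$, the backlog and capacity converge uniformly to those of the original cycle. The inflow stays bounded away from zero and converges boundedly almost everywhere. Thus $\mathcal J<0$ for small $\delta$. ∎

### B. Making a Route Fastest on a Prescribed Window

Rescale time so that the period is $1$. All flows below are $1$-periodic. A *clock map* is an increasing bi-Lipschitz map $U$ of $\mathbb R$ with $U(t+1)=U(t)+1$.

To obtain best responses, we will extend each route so that it is fastest at the times it is used. The extensions must come from a finite set of maps fixed in advance. Thompson's group $F$ provides such a set. It consists of the increasing piecewise linear homeomorphisms of $[0,1]$ with finitely many breakpoints, all dyadic, and slopes that are powers of $2$. We extend them to clock maps and use two facts [13, Cor. 2.6 and Lemma 4.2]:

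- $F$ is generated by two elements.
- $F$ maps any dyadic partition of $[0,1]$ to any other with the same number of cells. The map can be the identity on each cell that is matched to itself.

The *bump* on an interval with dyadic endpoints has slopes $2,1,\frac12$ on its first quarter, second quarter, and second half, and is the identity elsewhere. It belongs to $F$ and moves every interior point to the right.

A *word* is a formal composition of translations, the two generators, and their inverses. Send a flow $\mu$ through the letters of a word $V$. For each generator $U$, add the flows entering the letters $U$ and subtract the flows leaving the letters $U^{-1}$. The resulting pair of signed flows is the *net load* $N(V,\mu)$. It is linear in $\mu$, and

$$N(V_2V_1,\mu)=N(V_1,\mu)+N(V_2,V_{1\#}\mu),\qquad N(V^{-1},V_\#\mu)=-N(V,\mu). \tag{11}$$

**Lemma 5.** *Let $\mu$ be a constant flow on a closed interval $J$ of length $d<1/2$. Let $G$ be a clock map equal to the identity on $J$. There is a word $V$, equal to the identity on $J$, with $V\circ G\ge\mathrm{id}$ and $N(V,\mu)=0$.*

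*Proof.* Translate so that $J=[-d,0]$. Call a word *balanced* if it is the identity on $J$ and has zero net load for $\mu$. By (11), products of balanced words are balanced. So are commutators of words that are the identity on $J$.

We first correct $G$ near the ends of $J$. Let $\Gamma$ be the bump on $[0,\frac12]$, which is the identity on $[-\frac12,0]$. The bump on $[0,1]$, composed with translations, gives a word $Z_1$ equal to $t\mapsto t/2$ on a neighborhood of $J$. Put $Z_2=Z_1-d/2$. These words map $J$ onto its two halves, so $Z_{1\#}\mu+Z_{2\#}\mu=2\mu$. Define

$$R=\Gamma^2\,(Z_1^{-1}\Gamma^{-1}Z_1)\,(Z_2^{-1}\Gamma^{-1}Z_2).$$

By (11), $N(R,\mu)=N(\Gamma,\,2\mu-Z_{1\#}\mu-Z_{2\#}\mu)=0$, so $R$ is balanced. It is the identity near $-d$ and has slope $4\cdot\frac12\cdot1=2$ just right of $0$.

Apply the same construction at the other end of $\Gamma$, with $J$ translated to $[\frac12,\frac12+d]$. This gives a balanced word $R'$ that is the identity near $0$ and has slope $\frac12$ just left of $-d$.

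Since $G$ is bi-Lipschitz, for large $n$ the map $G_1=(RR')^nG$ satisfies $G_1\ge\mathrm{id}$ near $J$. Hence some interval $[p,q]\subset(0,1-d)$ contains both $\theta$ and $G_1(\theta)$ for every $\theta\in(0,1-d)$ with $G_1(\theta)<\theta$.

Let $Y$ be a power of a bump compactly supported in $(0,1-d)$, with $Y(p)\ge q$. Choose $Z\in F$ that is the identity on $J$ and maps the support of $Y$ into $[p,q]$. The commutator $V_1=YZY^{-1}Z^{-1}$ is balanced. It equals $Y\ge\mathrm{id}$ outside $[p,q]$, and it is at least $q$ on $[p,q]$. Thus $V_1G_1\ge\mathrm{id}$, and $V=V_1(RR')^n$ has the required properties. ∎

### C. Embedding a Cycle in a Network

**Proposition 4.** *Any cycle with piecewise constant inflow and $\mathcal J<0$ occurs in a periodic equilibrium of a finite network. All other pools of this network have fixed capacity, and all tenants are delay-sensitive.*

*Proof.* We use three observations. Integer time shifts play no role and are ignored.

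(a) An *idle* pool, whose capacity exceeds its inflow, realizes any translation through its latency. We insert such pools freely and give all other pools latency $1$.

(b) A pool of fixed capacity $\gamma$ has a prescribed clock map $U\ge\mathrm{id}$ as its exit map if its inflow is $\gamma U'$ where $U>\mathrm{id}$, and at most $\gamma$ elsewhere. Indeed, $Q=\gamma(U-\mathrm{id})$ solves (1) and (2).

(c) Suppose a bounded flow $h_r$ is supported where $W_r$ is minimal. Create a type with $\delta_k=1$ whose menu contains $r$ and an idle pool of latency $\min W_r$, both at the same price. Its cost is constant. Choose $w_k$ so that its demand exceeds $\sup h_r$, and send the surplus to the idle pool. Then (6) holds.

It therefore suffices to find routes that give every pool its prescribed inflow and are used only when they are fastest.

A *stream* is a route with a constant submission rate on a time window where the map $\theta\mapsto\theta+W_r(\theta)$ is affine. If its mass per period is $m$ and this slope is $s$, its charge is $m\log s$. We picture its flow as a rectangle, window by rate. Cutting the rectangle in either direction splits the stream without changing any flow.

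*Step 1: replace the cycle by streams.* Partition the period into short windows $I$ on which the inflow is a constant $a_I$. Send the jobs of $I$ through the autoscaled pool and then through a new pool of capacity $\gamma_I=\min_{T(I)}S$. Follow them there by a helper stream of rate $\gamma_I/2$ until that queue empties.

The new pool has slope $S/\gamma_I$ on $T(I)$, slope $\frac12$ on the helper's window, and slope $1$ elsewhere. By (5), the two-pool route has constant slope $a_I/\gamma_I$ on $I$. As the partition is refined, the total charge of these streams tends to $\mathcal J$. The helpers have nonpositive charge. Fix a partition with negative total charge.

*Step 2: reserve two-way chains.* For each generator $U$ of $F$, Step 5 will build a forward chain of pools with map $U$ and a backward chain with map $U^{-1}$. The pair will accept any bounded flows with net load $\epsilon(U'-1)$.

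To supply this load, send $\epsilon[U'-1]_+$ into the forward chain and $U_\#(\epsilon[1-U']_+)$ into the backward chain. These are finitely many streams, of total charge $O(\epsilon)$. Fix $\epsilon>0$ so that all streams created so far satisfy

$$\sum_jm_j\log s_j<0. \tag{12}$$

*Step 3: bring every slope to $1$.* An *exchanger* of ratio $\sigma\in(1,2)$ is a pool of capacity $\gamma$ that receives inflow $\sigma\gamma$ for a time $\ell\le1/3$ and then $\gamma/\sigma$ for a time $\sigma\ell$. Its queue is then empty. It has a stretching slot of slope $\sigma$ and mass $\sigma\gamma\ell$, and a compressing slot of slope $1/\sigma$ and mass $\gamma\ell$. We subdivide windows beforehand so that all rectangles in this step have width below $1/3$.

Stretching is always available. For a rectangle of width $\ell$ and rate $u$, take $\gamma=u/(\sigma-1)$. A helper stream fills the compressing slot and leaves it with width $\ell$ and rate $\gamma$. It then joins the given rectangle in the stretching slot, which they fill exactly. The helper ends with slope $1$.

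Let $k_j=\lceil\log s_j/\log\sigma\rceil$. By (12), we can fix $\sigma$ so close to $1$ that

$$\sigma\sum_jm_j[k_j]_+<\sum_jm_j[-k_j]_+. \tag{13}$$

First stretch stream $j$, if necessary, so that its slope is $\sigma^{k_j}$. If $k_j>0$, send it through the compressing slots of $k_j$ new exchangers, each sized to fit it. The vacant stretching slots have total area equal to the left side of (13).

If $k_j<0$, the stream needs $|k_j|$ successive stretches, and it presents a rectangle of area $m_j$ for each. These rectangles have total area equal to the right side of (13). Cut the vacant slots along a fine square grid. Since (13) is strict, translates of the pieces fit disjointly inside the presented rectangles.

Send the covered parts to the corresponding vacant slots, and stretch the remaining rectangles with helpers as above. After each stretch, translations reassemble the pieces into the next rectangle. A common refinement now gives finitely many streams, all of slope $1$. Every exchanger receives exactly its prescribed inflow.

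*Step 4: make every stream a best response.* Subdivide windows to length below $1/2$. After an appended translation, each stream's route has a clock map $G$ equal to the identity on its window. Append the word from Lemma 5, using the chains for its letters. The sojourn time is now minimal on the window. Only chains and idle pools receive additional flow, and each net load remains $\epsilon(U'-1)$.

*Step 5: build the chains.* Fix a generator $U$. Let $\phi_+$ be the total flow entering its forward chain and $\phi_-$ the total flow leaving its backward chain. Both are bounded, and $\phi_+-\phi_-=\epsilon(U'-1)$.

Put $U_j=\mathrm{id}+\frac jn(U-\mathrm{id})$. For $0\le j<n$, create a forward pool with map $U_{j+1}U_j^{-1}+1$ and a backward pool with map $U_jU_{j+1}^{-1}+1$, both of capacity $n\epsilon$. The forward pools compose to $U$, and the backward pools, in reverse order, compose to $U^{-1}$.

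By (b), the $j$th pair needs the inflows $(U_j)_\#(n\epsilon U_{j+1}')$ and $(U_{j+1})_\#(n\epsilon U_j')$. It already receives $(U_j)_\#\phi_+$ and $(U_{j+1})_\#\phi_-$. The two shortfalls come from the same function,

$$\psi_j=n\epsilon U_{j+1}'-\phi_+=n\epsilon U_j'-\phi_- .$$

The flows $\phi_\pm$ do not depend on $n$, so every $\psi_j$ is nonnegative for large $n$. Submit $(U_j)_\#\psi_j$ on the route consisting of forward pool $j$ and then backward pool $j$. This fills both pools, and the route has constant sojourn time. Observation (c) completes the proof. ∎

We can now state the exact threshold.

**Theorem 2 (Exact provisioning-speed threshold).** *For $\kappa,\omega,\nu>0$, the following are equivalent.*

1. *$\omega\ge2\kappa$ and $\nu\ge4\kappa$.*
2. *In every network of Section II with provisioning rates $\omega,\nu$ and $\kappa$-Lipschitz targets, under all prices satisfying the guardrail, every equilibrium on $[0,\infty)$ has $\operatorname{dist}(X(t),\mathcal O)\to0$.*

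*If condition 1 fails, condition 2 fails for a periodic equilibrium with only one autoscaled pool and no residual demand.*

*Proof.* Theorem 1 shows that 1 implies 2. If 1 fails, apply Proposition 4 to the cycle of Lemma 4. The guardrail holds because all residual floors are zero. The capacity of the cycle is not constant, since otherwise Jensen's inequality would give $\mathcal J\ge0$. So $S-g(Q)$ is periodic and not identically zero, whereas it vanishes on $\mathcal O$. ∎

Theorem 2 concerns the worst case, and a particular network may tolerate slower provisioning. The construction produces one oscillating equilibrium, sustained by tenants who are indifferent between two routes. The necessity of the constant $4$ uses a target with a dead band and a wide capacity range.

## V. An Action Shield with End-to-End Guarantees

Theorem 1 allows an arbitrary past, so it applies whenever a shield takes control from an optimizer. Fix prices $P$ satisfying the guardrail and autoscalers satisfying Assumption 1. By Proposition 3, we can choose thresholds $q_2>q_1>\sup_{\mathcal O}|Q|$.

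The shield accepts any proposed prices of at least $P_{\min}$, and any capacities within their bounds, until $|Q|$ reaches $q_2$. It then posts $P$ and runs (4). Control returns to the optimizer when $|Q|$ falls to $q_1$.

**Corollary 1.** *Consider any shielded trajectory with best-responding tenants and $|Q(0)|\le q_2$. Then $|Q(t)|\le K(1+q_2)$ for all $t\ge0$, and every intervention ends within a bounded time. Neither bound depends on the optimizer.*

*Proof.* Outside interventions, $|Q|\le q_2$. Each intervention is an equilibrium starting from total backlog $q_2$, so Theorem 1(1) bounds the backlog. During it $|Q|\ge q_1$, which keeps $X$ a fixed distance from $\mathcal O$. Theorem 1(2) then bounds its duration. ∎

## VI. Conclusion and Future Work

For FIFO fluid networks with fixed prices, forward-looking tenants, and first-order provisioning lags, we have determined when the drainability guardrail implies convergence regardless of topology and target shape. Each pool must scale up at a rate of at least twice its gain $\kappa$, and scale down at a rate of at least four times that gain. The same condition supports an action shield with uniform backlog and recovery bounds.

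The corresponding thresholds remain open for stochastic demand, for prices that react continuously to backlog, and for the partial-cancellation pipeline of [1].
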